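# Worst-case orders of two competing two-step derivative-free methods when coordinates of the iterates coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard divided difference on $\mathbb R^k$ is undefined when its nodes share a coordinate. In that event Argyros and George reuse an earlier matrix in the two-step secant and Kurchatov methods, and they prove linear convergence. An example shows that their methods need not be superlinear. We then reuse only the undefined columns, each at its latest value. Under a center-Lipschitz condition at a regular solution, the worst-case R-order of the resulting secant method is exactly $\tau_k^2$ for every $k\ge2$, where $\tau_k>1$ solves $t^{k+1}=t^k+1$. For the Kurchatov method it is the golden ratio if $k=2$, and $1+(1+o(1))(\ln k)/k$ as $k\to\infty$. The slow examples have Lipschitz derivatives. They can be chosen to be slow from all but an arbitrarily small fraction of the starting pairs in the convergence ball.

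**AMS subject classifications:** 65H10, 65Y20, 49M15

**Key words:** two-step secant method, two-step Kurchatov method, divided differences, local convergence, R-order, lower bounds

## 1. Introduction

Many discretized problems lead to a system
$$F(x)=0,\qquad F:D\subseteq\mathbb R^k\to\mathbb R^k,\quad k\ge2,$$
whose solution $x^*$ has to be approximated without derivatives. The usual substitute for the Jacobian is the standard divided difference $[x,y;F]$, see [8]. Its $i$th column is
$$\frac{F(x^{(1)},\dots,x^{(i)},y^{(i+1)},\dots,y^{(k)})-F(x^{(1)},\dots,x^{(i-1)},y^{(i)},\dots,y^{(k)})}{x^{(i)}-y^{(i)}}.\tag{1}$$

Argyros and George [1] compare a two-step secant method with a two-step Kurchatov method; see also [2]. Both break down if $x^{(i)}=y^{(i)}$ for some $i$. Methods (14) and (15) of [1] therefore fall back on an earlier, completely defined divided difference, and Theorems 3 and 4 of [1] give linear error estimates for them. Example 1 below shows that no superlinear estimate holds for these methods.

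We ask how much is gained by reusing as little as possible. Given a matrix $A$, let $[x,y;F]_A$ have the column (1) if $x^{(i)}\ne y^{(i)}$, and the $i$th column of $A$ otherwise. The two-step secant method (TSSM) becomes
$$\begin{aligned}A_n&=[x_n,y_n;F]_{B_{n-1}},& x_{n+1}&=x_n-A_n^{-1}F(x_n),\\ B_n&=[x_{n+1},y_n;F]_{A_n},& y_{n+1}&=x_{n+1}-B_n^{-1}F(x_{n+1}).\end{aligned}\tag{2}$$
The two-step Kurchatov method (TSKM), in the form used in the proofs of [1], becomes
$$\begin{aligned}Q_n&=[2y_n-x_n,x_n;F]_{Q_{n-1}},\\ x_{n+1}&=x_n-Q_n^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-Q_n^{-1}F(x_{n+1}).\end{aligned}\tag{3}$$
As in [1], $x_0$ and $y_0$ must differ in every coordinate. We call such a pair *admissible*.

The *order* of a sequence $x_n\to x^*$ means its R-order
$$\liminf_{n\to\infty}\big|\ln\|x_n-x^*\|\big|^{1/n},$$
which is infinite in case of finite termination. Let $\Omega_S(k)$ and $\Omega_K(k)$ be the infima of the orders of (2) and (3). The infima run over all operators satisfying the center-Lipschitz hypotheses (C) of Section 2 and all admissible pairs in the convergence balls given there. Let $\tau_m>1$ be the root of $t^{m+1}=t^m+1$. We prove that
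$$\Omega_S(k)=\tau_k^2,\qquad \tau_{k-1}\le\Omega_K(k)\le\min\{\tau_{\lfloor k/2\rfloor},(2k)^{1/k}\}.\tag{4}$$

For $t=1+c(\ln m)/m$ with $c>0$ we have $t^m(t-1)=m^{c-1+o(1)}$, so $\tau_m-1\sim(\ln m)/m$. Hence (4) gives
$$\Omega_K(2)=\frac{1+\sqrt5}2,\qquad \Omega_K(k)-1\sim\frac{\ln k}{k}.$$
We do not determine the exact value of $\Omega_K(k)$ for $k\ge3$. Without coincidences, the worst-case orders are $\tau_1^2=2.618\ldots$ and $2$ in every dimension.

The column rule itself is not new. Leaving unchanged the part of a matrix on which a step gives no information is an old device in secant updating; see Schubert [10] and the secant/finite difference algorithm of Li [6]. The number $\tau_k$ is familiar from the sequential secant method with points in general position [5, 8] and from methods that renew columns in a prescribed cycle [7, 9]. In those methods the age of the stored information is bounded by design. In (2) and (3) the iteration itself selects the columns, and their ages can be unbounded. A loss of order caused by (1) for a different reason is studied in [4]. To our knowledge, the bounds (4) are new. Our examples follow the known practice of prescribing an orbit and then interpolating, as in [3].

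Sections 2 and 3 treat TSSM and TSKM, respectively. Section 4 contains examples and a comparison of costs.

## 2. Local convergence I

We use the $\ell_1$-norm, so the norm of a matrix is the largest norm of its columns. Orders do not depend on this choice. Write $U(x,\rho)$ for an open ball and $e_1,\dots,e_k$ for the unit vectors. Given $\alpha,\beta,\mu\ge0$ with $\alpha+\beta>0$, define
$$\rho_S=\frac1{2\alpha+2\beta+\mu},\qquad \rho_K=\frac1{6\alpha+2\beta+\mu}.$$
The hypotheses (C) are the following.

**(c₁)** $D$ is a product of open intervals, $F$ is continuous, $F(x^*)=0$, and $J=F'(x^*)$ exists and is invertible.

**(c₂)** Whenever $x,y\in D$ differ in every coordinate,
$$\|J^{-1}([x,y;F]-J)\|\le\alpha\|x-x^*\|+\beta\|y-x^*\|.$$

**(c₃)** $\|J^{-1}F(x)-(x-x^*)\|\le\mu\|x-x^*\|^2$ for $x\in D$.

**(c₄)** $D$ contains $U(x^*,\rho_S)$ in the case of TSSM, and $U(x^*,3\rho_K)$ in the case of TSKM.

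Condition (c₂) is $(h_2)$ of [1]. By continuity, its bound holds for each defined column (1), even if other columns are undefined. It also implies (c₃) with $\mu=\min\{\alpha,\beta\}$.

**Remark 1.** Suppose that condition $(h_3')$ of [1] also holds on $D$, that is,
$$\|J^{-1}([x,y;F]-[z,x^*;F])\|\le\gamma\|x-z\|+\delta\|y-x^*\|.$$
Then we may replace $(\alpha,\beta,\mu)$ by $((\alpha+\gamma)/2,(\beta+\delta)/2,\gamma)$. With these constants, $\rho_S$ and $\rho_K$ are the radii in Theorems 3 and 4 of [1].

Let $\mathcal F_k$ be the class of maps $F\in C^1(\mathbb R^k,\mathbb R^k)$ with
$$F(0)=0,\qquad F'(0)=I,\qquad \|F'(x)-F'(y)\|\le\|x-y\|.$$
Writing (1) as an average of $\partial_iF$ shows that these maps satisfy (C) and $(h_3')$ with all constants equal to $1$. Thus $\rho_S=1/5$ and $\rho_K=1/9$ are valid for the whole class.

The next lemma replaces a bound on the ages of the columns.

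**Lemma 1.** *Let $m\ge1$. Suppose that positive numbers $a_n,b_n,P_n$ satisfy, for all large $n$,*
$$a_{n+1}\ge a_n+b_n,\qquad P_{n+1}\ge P_n\,a_n/b_n,\qquad P_n\le a_n^m.$$
*Then $a_n\ge c\tau_m^n$ for some $c>0$.*

**Proof.** Put $\tau=\tau_m$ and $\theta=\tau^{-m-1}$, so that $1-\theta=1/\tau$. The weighted arithmetic–geometric mean inequality gives
$$1+r=(1-\theta)\tau+\theta\tau^{m+1}r\ge\tau^{1+m\theta}r^\theta\qquad(r>0).$$
Taking $r=b_n/a_n$, we get $a_{n+1}P_{n+1}^\theta\ge\tau^{1+m\theta}a_nP_n^\theta$. Iterate this inequality and use $a_nP_n^\theta\le a_n^{1+m\theta}$. □

By telescoping, $[x,y;F]_A(x-y)=F(x)-F(y)$. Hence $x_{n+1}=y_n-A_n^{-1}F(y_n)$ in (2). Put $u_{2n}=x_n$, $u_{2n+1}=y_n$, $M_{2n+1}=A_n$ and $M_{2n+2}=B_n$. Then TSSM reads
$$u_{m+1}=u_m-M_m^{-1}F(u_m)\qquad(m\ge1),\tag{5}$$
where $M_m$ has new columns exactly in the coordinates in which $u_m$ and $u_{m-1}$ differ.

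**Theorem 1.** *Suppose that (C) holds. From every admissible pair in $U(x^*,\rho_S)$, TSSM is well defined, remains in this ball, and converges to $x^*$ with order at least $\tau_k^2$.*

**Proof.** Replacing $F$ by $J^{-1}F(x^*+\cdot)$, we may assume $x^*=0$ and $J=I$. Let $R=\max\{\|x_0\|,\|y_0\|\}$ and $\nu=(\alpha+\beta)R$. If $\|M-I\|\le\nu$ and $\|u\|\le R$, then $M$ is invertible and
$$\|u-M^{-1}F(u)\|\le q\|u\|,\qquad q=\frac{\nu+\mu R}{1-\nu}<1.\tag{6}$$
By induction, every column of $M_m-I$ has norm at most $\nu$, and $\|u_{m+1}\|\le q\|u_m\|$ for $m\ge1$. This proves convergence.

Assume that the method does not terminate. Put $\eta_0=R$, $\eta_m=\|u_m\|$ for $m\ge1$, and $s_m=u_{m+1}-u_m\ne0$. For $m\ge1$ define
$$l_i(m)=\max\{l<m:s_l^{(i)}\ne0\},\qquad p(m)=\min\{l_i(m):s_m^{(i)}\ne0\}.\tag{7}$$
The $i$th column of $M_m-I$ has norm at most $(\alpha+\beta)\eta_{l_i(m)}$. From
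$$u_{m+1}=u_m-F(u_m)-(M_m-I)s_m$$
and $\|s_m\|\le2\eta_m$, we obtain
$$\eta_{m+1}\le C\eta_m\eta_{p(m)},\qquad C=\mu+2\alpha+2\beta.\tag{8}$$

If $p(m)=l$, then $m$ is the first time after $l$ at which some particular coordinate moves. So $p$ takes each value at most $k$ times, and $p(m)\to\infty$. The nondecreasing sequence $a_m=\max\{1,-\ln(C\eta_m)\}$ therefore satisfies $a_{m+1}\ge a_m+a_{p(m)}$ for large $m$.

Let $P_m=\prod_{i=1}^ka_{l_i(m)}$. Then $P_m\le a_m^k$ and
$$\frac{P_{m+1}}{P_m}=\prod_{i:\,s_m^{(i)}\ne0}\frac{a_m}{a_{l_i(m)}}\ge\frac{a_m}{a_{p(m)}}.$$
Lemma 1 gives $a_m\ge c\tau_k^m$. Since $x_n=u_{2n}$, the proof is complete. □

**Theorem 2.** *For every $k\ge2$ and $h>0$ there exists $F\in\mathcal F_k$ with the following property. From every admissible pair whose $2k$ coordinates all have modulus at least $h$, TSSM is well defined and converges to $0$ with order exactly $\tau_k^2$.*

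**Proof.** It suffices to treat $h\le1/4$, with the threshold $2h$ in place of $h$, and with $F'$ having a Lipschitz constant $L$ independent of $h$. Indeed, $LF(x/L)$ then belongs to $\mathcal F_k$, and its orbits are those of $F$ multiplied by $L$.

We construct $F$ in the form $F(x)=\sum_if_i(x^{(i)})$ with $f_i:\mathbb R\to\mathbb R^k$. Column (1) is then the slope of $f_i$ between $x^{(i)}$ and $y^{(i)}$.

*Step 1: a slow orbit.* Extend $e_1,\dots,e_k$ periodically in the index. Let $\tau=\tau_k$, let $\varepsilon>0$ be small, and put, for $m\ge1$,
$$t_m=\varepsilon^{\tau^m},\qquad \pi_m=\frac{t_{m+1}}{t_m},\qquad \sigma_m=t_m-t_{m+k},\qquad \kappa_m=\frac{\sigma_{m+1}}{\sigma_m}.$$
Since $\tau^k(\tau-1)=1$, we have $\pi_{m+k}=t_m$. For small $\varepsilon$ we also have $\pi_1\le1/16$ and $\pi_{m+1}\le\pi_m/2$. Hence $\kappa_m\le2\pi_m$ and $\sum_{j\ge m}\kappa_j\le4\pi_m\le1/4$.

By the contraction principle on bounded sequences, the equations
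$$v_m=e_m+\sum_{j\ge0}\kappa_{m+jk}\,v_{m+jk+1}\qquad(m\ge1)$$
have a solution with $\|v_m\|\le2$. It satisfies
$$\|v_m-e_m\|\le8\pi_m,\qquad \sigma_mv_{m+k}=\sigma_mv_m-\sigma_{m+1}v_{m+1}.\tag{9}$$
Define $w_m=\sum_{j\ge0}\sigma_{m+jk}v_{m+jk+k}$. As $\sum_{j\ge0}\sigma_{m+jk}=t_m$, the first part of (9) gives $\|w_m-t_me_m\|\le8t_m^2$.

Fix a smooth function $\chi$ supported in $(1/2,2)$ with $\chi(1)=1$, and set
$$g_i(t)=te_i+\sum_{m\equiv i\ (\mathrm{mod}\ k)}\chi(t/t_m)(w_m-t_me_m).$$
The summands have disjoint supports and uniformly bounded second derivatives. Thus $g_i(0)=0$, $g_i'(0)=e_i$, and $g_i'$ is Lipschitz with an absolute constant. Also $g_i(t)=te_i$ outside $(0,2t_1)$.

Suppose that $f_i=g_i$ on $[0,t_1]$ for each $i$. Let $z_m=\sum_{j=m}^{m+k-1}t_je_j$, and define the matrix $V_m$ by $V_me_j=v_j$ for $m\le j<m+k$. By (9), $V_m$ is invertible and
$$F(z_m)=\sum_{j=m}^{m+k-1}w_j=\sum_{l\ge m}\sigma_lv_{l+k}=\sigma_mv_m.$$
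If (5) has current point $z_m$ and current matrix $V_m$, its next point is therefore $z_m-\sigma_me_m=z_{m+1}$. Only one coordinate moves, and its new column is $(w_m-w_{m+k})/\sigma_m=v_{m+k}$. So the next matrix is $V_{m+1}$.

Since $t_m\le\|z_m\|\le2t_m$, it remains to lead every stated starting pair to $(z_1,V_1)$.

*Step 2: the operator.* For $1\le i\le k$ let $\ell_i(t)=w_i+(t-t_i)v_i$. Put $G_i=\ell_i$ for $i\ne2$, and
$$G_2(t)=\ell_2(t)-\frac{h^3-t}{h^3-t_2}\,\sigma_1v_1.$$
The affine map $G(x)=\sum_iG_i(x^{(i)})$ vanishes at $z_1$. Next put
$$\bar z=(h^2,h^3,t_3,\dots,t_k),\qquad \lambda=h^2-2h^3,\qquad b=G(\bar z)/\lambda,$$
$$\tilde G_1(t)=G_1(h^2)+(t-h^2-\lambda)b,\qquad \tilde G_i=G_i\quad(i\ge2).$$
The affine map $\tilde G(x)=\sum_i\tilde G_i(x^{(i)})$ vanishes at $\bar z$.

Fix a smooth $\varphi$ equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$, and define
$$f_i(t)=g_i(t)+\varphi(2t/h^3)\big(G_i(t)-te_i\big)+\varphi(t/h)\big(\tilde G_i(t)-G_i(t)\big).\tag{10}$$
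As $\varepsilon\to0$ with $h$ fixed, the coefficients of $G_i$ tend to those of $te_i$, and $b\to(e_1+he_2)/(1-2h)$. We can therefore choose $\varepsilon$ so small that:

- $2t_1\le h^3$, and the matrices $G'$ and $\tilde G'$ are invertible;
- the middle term of (10) has second derivative of norm at most $1$;
- the slope of $\tilde G_1-G_1$ has norm at most $7h$, and its value at $h^2$ has norm at most $2h^2$.

The last property bounds the second derivative of the last term of (10) by an absolute constant. Thus $F'$ has a Lipschitz constant independent of $h$. Moreover, $f_i=g_i$ for $|t|\le h^3/2$, $f_i=G_i$ on $[h^3,h]$, and $f_i=\tilde G_i$ for $|t|\ge2h$.

*Step 3: the first iterates.* Let all coordinates of $u_0,u_1$ have modulus at least $2h$. Then $M_1=\tilde G'$ and $u_2=\bar z$.

We have $f_i(\bar z^{(i)})=G_i(\bar z^{(i)})$ for every $i$, so $F(\bar z)=\lambda b$. The columns of $M_2$ with $i\ge2$ are $G_i'$. Its first column is $(1+\xi)b$, where
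$$\xi=\frac{\lambda}{h^2-u_1^{(1)}},\qquad |\xi|\le\frac h{2-h},\qquad \Big|\frac{\xi}{1+\xi}\Big|\le h.$$
Hence $M_2$ is invertible and $u_3=\bar z-\lambda e_1/(1+\xi)$. The first coordinate of $u_3$ is
$$2h^3+\frac{\lambda\xi}{1+\xi}\in[h^3,3h^3].$$
It follows that $F(u_3)=G(u_3)$ and $M_3=G'$, so $u_4=z_1$.

Exactly the first two coordinates change from $u_3$ to $u_4$. We have $f_1=\ell_1$ at $u_3^{(1)}$ and $t_1$, and $f_2=\ell_2$ at $h^3$ and $t_2$. The two new columns are thus $v_1$ and $v_2$, and $M_4=V_1$. By Step 1, $u_{m+3}=z_m$ for all $m\ge1$. □

## 3. Local convergence II

In TSKM the correction $y_n-x_n$ predicts the next step, and the corresponding columns are renewed before that step is taken. In the estimate below this saves one dimension.

**Theorem 3.** *Suppose that (C) holds. From every admissible pair in $U(x^*,\rho_K)$, TSKM is well defined, remains in this ball, and converges to $x^*$ with order at least $\tau_{k-1}$.*

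**Proof.** Normalize and define $R$ as in Theorem 1. Estimate (6) with $\nu=(3\alpha+\beta)R$ gives, by induction, $\|x_{n+1}\|\le q\|x_n\|$ and $\|y_{n+1}\|\le q\|x_{n+1}\|$. This proves convergence.

Assume that the method does not terminate. Put $\eta_0=R$, $\eta_n=\|x_n\|$ for $n\ge1$, $E_n=Q_n-I$, and $d_n=y_n-x_n\ne0$. Define $l_i(n)$ and $p(n)$ by (7) with $d$ in place of $s$, and let $l(n)=\min_il_i(n)$. As before, $p(n)\to\infty$. By (c₂),
$$\|E_nd_n\|=O(\eta_n^2),\qquad \|E_{n-1}d_n\|=O(\eta_n\eta_{p(n)}),\qquad \|E_n\|=O(\eta_{l(n+1)}).$$
For $n\ge1$ we have $Q_n(x_{n+1}-x_n)=-F(x_n)=Q_{n-1}d_n$. Therefore
$$x_{n+1}=x_n-F(x_n)-E_nd_n-E_nQ_n^{-1}(E_{n-1}-E_n)d_n.$$
With $j(n)=\max\{p(n),l(n+1)\}\le n$ and a suitable constant $C$, this yields
$$\eta_{n+1}\le C\eta_n\eta_{j(n)}.\tag{11}$$
So $a_n=\max\{1,-\ln(C\eta_n)\}$ satisfies $a_{n+1}\ge a_n+a_{j(n)}$ for large $n$.

An oldest column is either renewed at time $n$ or remains oldest. Hence $l(n)=\min\{p(n),l(n+1)\}$. Let $P_n=a_{l(n)}^{-1}\prod_ia_{l_i(n)}$. Then $P_n\le a_n^{k-1}$ and
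$$\frac{P_{n+1}}{P_n}\ge\frac{a_n\,a_{l(n)}}{a_{p(n)}\,a_{l(n+1)}}=\frac{a_n}{a_{j(n)}}.$$
Lemma 1 with $m=k-1$ completes the proof. □

To construct slow orbits, it is enough to prescribe residuals and matrices.

**Lemma 2.** *For $k\ge2$, $K\ge1$ and $h>0$ there exists $\varepsilon_*\in(0,1/2)$ with the following property. Let vectors $r_n$, matrices $Q_n$ and indices $i_n$ satisfy, for all $n\ge1$, the bounds $0<\|r_n\|\le\varepsilon_*$ and $\|Q_{n-1}-I\|\le\varepsilon_*$, together with:*

*(a) $r_n$ is a multiple of $Q_{n-1}e_{i_n}$;*

*(b) $Q_n$ and $Q_{n-1}$ agree outside column $i_n$, and $\|(Q_n-I)e_{i_n}\|\le K\|r_n\|$;*

*(c) $\|r_{n+1}-(I-Q_n^{-1})r_n\|\le K\|r_n\|^2$.*

*Then, for some $F\in\mathcal F_k$, TSKM is well defined and converges to $0$, with the same order as $\{r_n\}$, from every admissible pair satisfying*
$$|x_0^{(1)}|\ge h,\qquad |2y_0^{(1)}-x_0^{(1)}|\ge h.\tag{12}$$

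**Proof.** By rescaling as in Theorem 2, it suffices to obtain a Lipschitz constant for $F'$ depending only on $k$ and $K$. The constants in the $O$-terms below depend only on these parameters.

By (c), $\|r_{n+1}\|\le(K+2)\varepsilon_*\|r_n\|$. For small $\varepsilon_*$ we can define
$$X_n=\sum_{l\ge n}Q_l^{-1}r_l,\qquad Z_n=X_n-2Q_{n-1}^{-1}r_n.$$
Telescoping and (c) give
$$c(X_n):=r_n-X_n=\sum_{l\ge n}\big(r_l-r_{l+1}-Q_l^{-1}r_l\big)=O(\|r_n\|^2).$$
By (a), $Z_n-X_n$ is a nonzero multiple of $e_{i_n}$. So (b) gives
$$c(Z_n):=c(X_n)+(Q_n-I)(Z_n-X_n)=O(\|r_n\|^2).$$
Also $X_n=r_n+O(\varepsilon_*\|r_n\|)$ and $Z_n=-r_n+O(\varepsilon_*\|r_n\|)$. For small $\varepsilon_*$, the balls $U(P,\|P\|/2)$ with $P\in\{X_n,Z_n:n\ge1\}$ are therefore disjoint and lie in $U(0,h/2)$.

Fix a smooth $\psi$ supported in $U(0,1/2)$ and equal to $1$ on $U(0,1/4)$. Set
$$F(x)=x+\sum_P\psi\Big(\frac{x-P}{\|P\|}\Big)c(P)+\Big(1-\psi\Big(\frac x{2h}\Big)\Big)\big(Q_0(x-X_1)-x\big).$$
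Away from $0$, the sum over $P$ is $O(\|x\|^2)$, its derivative is $O(\|x\|)$, and its second derivative is $O(1)$. The last term vanishes near $0$, and its second derivative tends to zero uniformly as $\varepsilon_*\to0$. Thus $F(0)=0$, $F'(0)=I$, and $F'$ has the required Lipschitz bound.

For $\|x\|\ge h$ we have $F(x)=Q_0(x-X_1)$. By (12), all points used in the first divided difference lie in this region. So the first matrix is $Q_0$, and $x_1=X_1$.

Suppose that $x_n=X_n$ and the stored matrix is $Q_{n-1}$. Then $F(x_n)=r_n$ and $2y_n-x_n=Z_n$. Since $F(Z_n)-F(X_n)=Q_n(Z_n-X_n)$ and only coordinate $i_n$ changes, the next matrix is $Q_n$. Hence $x_{n+1}=X_{n+1}$. Finally, $\|X_n\|/\|r_n\|\to1$. □

**Theorem 4.** *Let $k\ge2$, $h>0$, and $\omega\in\{\tau_{\lfloor k/2\rfloor},(2k)^{1/k}\}$. There exists $F\in\mathcal F_k$ for which TSKM is well defined and converges to $0$ with order exactly $\omega$ from every admissible pair satisfying (12).*

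**Proof.** In each case we give data for Lemma 2 that depend on a small $\varepsilon>0$. The constant $K$ will depend only on $k$, while $r_n\to0$ and $Q_n\to I$ uniformly in $n$ as $\varepsilon\to0$.

*Case 1: $\omega=\tau_m$ with $m=\lfloor k/2\rfloor$.* Let $i_n\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Write $\hat e_n=e_{i_n}$ and $e_n'=e_{m+i_n}$. Put $\sigma_n=\varepsilon$ for $n\le1$, and $\sigma_{n+1}=\varepsilon\sigma_n\sigma_{n-m}$ for $n\ge1$. For $\varepsilon\le1/4$, the contraction principle gives a bounded solution of
$$v_n=\hat e_n+\sigma_{n-m}\big(e_n'+\varepsilon\hat e_{n+1}+\varepsilon v_{n+1}\big)\qquad(n\ge1),$$
and it satisfies $\|v_n-\hat e_n\|\le2\sigma_{n-m}$. Define $r_n=\sigma_nv_n$ and
$$Q_n\hat e_j=v_j,\qquad Q_ne_j'=e_j'+\varepsilon\hat e_{j+1}\qquad(n<j\le n+m),$$
with $Q_ne_k=e_k$ if $k$ is odd. Conditions (a) and (b) follow at once.

Using $v_{n+1}=Q_n\hat e_{n+1}$, we compute
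$$\begin{aligned}(Q_n-I)v_n&=v_{n+m}-\hat e_n+\varepsilon\sigma_{n-m}\big(\hat e_{n+1}+(Q_n^2-I)\hat e_{n+1}\big)\\&=v_{n+m}-\hat e_n+\varepsilon\sigma_{n-m}Q_nv_{n+1}.\end{aligned}$$
Multiplication by $\sigma_nQ_n^{-1}$ gives $(I-Q_n^{-1})r_n=r_{n+1}+O(\sigma_n^2)$, which is (c). The positive numbers $a_n=-\ln(\varepsilon\sigma_n)$ obey $a_{n+1}=a_n+a_{n-m}$. They therefore lie between two positive multiples of $\tau_m^n$, and the order is $\tau_m$.

*Case 2: $\omega=(2k)^{1/k}$.* Define unit lower triangular matrices $T_i$ of size $k-i+1$ by
$$T_k=(1),\qquad T_i=\begin{pmatrix}1&0\\c_i&T_{i+1}\end{pmatrix},\qquad c_i=T_{i+1}^{-1}(I+\varepsilon T_{i+1})^2e,$$
where $e$ is the first unit vector of the appropriate size. Their entries are polynomials in $\varepsilon$. Let $W(\varepsilon)=I+\varepsilon T_1$.

For $i<k$, replacing the first $i$ columns of $W(\varepsilon)$ by $e_1,\dots,e_i$ gives $W_i(\varepsilon)=\operatorname{diag}(I_i,I+\varepsilon T_{i+1})$. The last $k-i$ entries of $W(\varepsilon)e_i$ form the vector $\varepsilon c_i$. Since $I-(I+\varepsilon T)^{-1}=\varepsilon(I+\varepsilon T)^{-1}T$, we obtain
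$$\big(I-W_i(\varepsilon)^{-1}\big)W(\varepsilon)e_i=\varepsilon^2W(\varepsilon)e_{i+1}\qquad(i<k).\tag{13}$$

Put $\varepsilon_j=\varepsilon^{(2k)^j}$ and $Q_0=W(\varepsilon_0)$. For $n=jk+i$ with $j\ge0$ and $1\le i\le k$, let
$$i_n=i,\qquad r_n=\varepsilon_j^{2i}W(\varepsilon_j)e_i.$$
Let $Q_n$ take its first $i$ columns from $W(\varepsilon_{j+1})$ and the others from $W(\varepsilon_j)$. Condition (a) is clear, and (b) follows from $\varepsilon_{j+1}\le\|r_n\|$.

For $i<k$, condition (c) follows from (13) and $Q_n=W_i(\varepsilon_j)+O(\varepsilon_{j+1})$. For $i=k$, both $r_{n+1}$ and $(I-Q_n^{-1})r_n$ are $O(\varepsilon_{j+1}^2)$, so (c) holds again. Finally,
$$-\ln\|r_n\|=2i(2k)^j\ln(1/\varepsilon)+O(1),$$
so the order is $(2k)^{1/k}$. □

**Remark 2.** Theorems 1–4 prove (4). The pairs excluded in Theorems 2 and 4 lie in finitely many slabs of width $O(h)$, whereas the radii $1/5$ and $1/9$ do not depend on $h$. Thus, for any prescribed fraction below one, a single operator is slow from at least that fraction of the starting pairs in the convergence ball.

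## 4. Examples

We first return to the methods of [1], which reuse whole matrices.

**Example 1.** Let $F(s,t)=(s,t+t^2/2)$, which belongs to $\mathcal F_2$. Take an admissible pair with $y_0^{(1)}\ne0$ and $0<a<b<1$, where $a=x_0^{(2)}$ and $b=y_0^{(2)}$.

From $x_1$ onward, every iterate has first coordinate zero. The only completely defined divided differences are therefore $[x_0,y_0;F]$ and $[x_1,y_0;F]$ for the secant method, and $[2y_0-x_0,x_0;F]$ for the Kurchatov method. Each has the form $\operatorname{diag}(1,q)$ with $1+b/2\le q\le2$.

Whichever of them is reused, a substep multiplies the second coordinate $t\in(0,a]$ by
$$\frac{q-1-t/2}{q}\in\Big[\frac{b-a}4,\frac12\Big].$$
So methods (14) and (15) of [1] have order one on an open set of starting pairs that accumulates at the solution.

For the column rule, Table 1 lists some values of (4).

| $k$ | $\Omega_S(k)$ | $\Omega_K(k)$ |
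|---|---|---|
| 2 | $\approx2.148$ | $\approx1.618$ |
| 3 | $\approx1.905$ | between $1.465$ and $1.619$ |
| 4 | $\approx1.755$ | between $1.380$ and $1.466$ |
| 9 | $\approx1.434$ | between $1.213$ and $1.325$ |

Table 1: Worst-case orders per complete step.

With $m=\lfloor k/2\rfloor$ we have $\tau_k^{2m}(\tau_k^2-1)\ge(\tau_k+1)/\tau_k>1$, so $\tau_k^2>\tau_m$. Also $\tau_k<\tau_{k-1}$. Hence
$$\Omega_S(k)^{1/2}<\Omega_K(k)<\Omega_S(k)\qquad(k\ge2).$$
In the worst case, TSSM is thus better per complete step, and TSKM is better per matrix factorization.

A reused column saves an evaluation of $F$. The last example shows that this saving need not make up for the lost order.

**Example 2.** If the two nodes differ in $j$ coordinates, count $j$ evaluations of $F$ for a substep of TSSM and $j+1$ for a step of TSKM. Let $N(\zeta)$ be the number of evaluations needed to reach error $\zeta$. For either method define
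$$\mathcal N(k)=\sup\ \limsup_{\zeta\to0}\frac{N(\zeta)}{\ln\ln(1/\zeta)},$$
where the supremum is over $F\in\mathcal F_k$ and admissible pairs in the convergence ball. Then, as $k\to\infty$,
$$\Big(\frac14-o(1)\Big)\frac{k^2}{\ln k}\le\mathcal N(k)\le(1+o(1))\frac{k^2}{\ln k}.\tag{14}$$

The upper bound follows from Theorems 1 and 3. For the lower bound, let $m=\lfloor k/2\rfloor\ge2$. On the first $m$ coordinates use the operator of Theorem 2, or that of Theorem 4 with order $(2m)^{1/m}$, with $h$ small. On each remaining coordinate use $t+t^2/2$. The resulting map belongs to $\mathcal F_k$, and both methods decouple.

On a scalar coordinate, (5) becomes
$$t_{j+1}=\frac{t_jt_{j-1}}{2+t_j+t_{j-1}},$$
so distinct positive starting values never lead to a coincidence. TSKM becomes
$$x^+=\frac{x(y-x/2)}{1+y},\qquad y^+=\frac{x^+(y-x^+/2)}{1+y}.$$
This map preserves the conditions $0<|x|\le1/10$ and $|y|\le|x|/4$, which also exclude a coincidence.

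From small starting values of this kind, every matrix costs at least $k-m$ evaluations. The first block requires $(1+o(1))\ln\ln(1/\zeta)/\ln\omega$ matrices as $\zeta\to0$, where $\omega=\tau_m$ or $(2m)^{1/m}$. Since $\ln\omega\sim2(\ln k)/k$, this proves (14).

For comparison, compute each undefined column afresh as $(F(x+\Delta e_i)-F(x))/\Delta$, with $\Delta=\|x-y\|$. For $F\in\mathcal F_k$ this column differs from $e_i$ by at most $2\|x\|+\|y\|$. Near the solution, (8) then holds with $p(m)=m-1$, and (11) holds with $j(n)=n$. The same is true of (2) and (3) when no coincidence occurs. The orders are then at least $\tau_1^2$ and $2$, and the scalar recurrences above attain these values. The corresponding cost constant is $O(k)$. In the worst case, reusing columns therefore costs more evaluations than recomputing them, by a factor of at least a constant times $k/\ln k$.
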